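# LIPSCHITZ SUMS OF CONVEX FUNCTIONS: NEARLY TIGHT DIMENSION-FREE COMMUNICATION BOUNDS ON EVERY UNDIRECTED NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely or infinitely many convex functions are placed at the nodes of a connected undirected graph of finite diameter. Only their sum is assumed to be Lipschitz, on the whole space. Each node can solve proximal problems for its own function and exchange messages with its neighbors. For every such graph and every number $T$ of rounds we determine, up to logarithmic factors, the least dimension-free error with which the sum can be minimized over a Euclidean ball. It is governed by a covering problem on the graph. If the graph has $n$ nodes and $T$ is at least $n$ times the diameter, the error is $\sqrt H/T$ within a factor $O(\sqrt{\log n})$, where $H$ is the least maximal commute time of a reversible random walk on the graph. For trees and for tori of fixed dimension this factor is a constant. Both bounds come from the norm of the space of weakly\* summable multipliers in the duality theory of Luc and Volle.

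**Key words.** infinite sum, weakly\* summable multipliers, distributed optimization, global regularity, lower complexity bound, commute time

**AMS subject classifications.** 90C25, 90C46, 90C60, 68W15

## 1. Introduction

Let $B$ be the closed unit ball of the Euclidean space $X=\mathbb R^N$. We study the problem

$$(P)\qquad \inf\ f(x):=\sum_{i\in I}f_i(x)\quad\text{s.t. } x\in B,$$

where the functions $f_i$ are convex and the index set $I$ is arbitrary. The theory of Li and Ng [9] and of Luc and Volle [10] associates with it the dual

$$(D)\qquad \sup\ -\sum_{i\in I}f_i^*(y_i)-\Big|\sum_{i\in I}y_i\Big|\quad\text{s.t. } (y_i)_i\in\widehat W,$$

where $\widehat W$ is the space of weakly\* summable families. In [10] this dual is obtained by letting each term have its own copy of the variable, and it is used to characterize zero duality gap and dual attainment. The practical appeal of $(D)$ is that the terms can be processed separately. This paper asks how much that separation is worth.

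The subdifferential formulas of [10, 15] rest on continuity of the sum. The quantitative form of this assumption is that $f$ is 1-Lipschitz. It bounds the multipliers, suitably centered, in the norm of $\widehat W$. It gives no bound on $\sum_i|y_i|$ that is independent of the dimension and of the number of terms.

To measure the cost of coordinating the terms, place them at the nodes of a graph $G$ with $n$ nodes and diameter $\Delta$, and allow $T$ rounds of communication between neighbors. When the Lipschitz constants of the individual terms are controlled, primal-dual methods have error of order $1/T$ [6, 14], and this order is optimal [2, 14]. The case in which only the sum is controlled was called *global regularity* by Scaman, Bach, Bubeck, Lee, and Massoulié [14]. They gave a lower bound of order $\Delta/T$ and upper bounds of orders $\sqrt{\Delta/T}$ and $\Delta N^{1/4}/T$, and they posed the problem of finding an optimal method. Bubeck et al. [4] improved the dimension-dependent upper bound. They also proved a lower bound for parallel evaluation of subgradients of $f$, which does not cover nodes that work sequentially on their own terms between rounds.

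We solve the dimension-free communication part of this problem on each graph separately, up to logarithms. Let $\operatorname{Err}(G,T)$ be the minimax error, defined in section 2. For an integer $r\in[1,\Delta]$, cover the graph by balls, paying $r^2$ for a ball of radius $r-1$ and $T\rho$ for a ball of radius $\rho\ge r$. Let $\Theta(G,T)$ be the least total price, maximized over $r$. Theorem 5.3 states that for $T\ge\Delta$

$$(1.1)\qquad \frac{1}{\log^{5/4}(2\min\{n,T\})}\,\frac{\sqrt{\Theta(G,T)}}{T}\ \lesssim\ \operatorname{Err}(G,T)\ \lesssim\ \log(2\Delta)\,\frac{\sqrt{\Theta(G,T)}}{T}.$$

Here $\lesssim$ hides absolute constants, and $I$ may be uncountable. For a finite graph and $T\ge n\Delta$, Theorem 6.2 gives the sharper estimate

$$(1.2)\qquad \frac{1}{\sqrt{\log n}}\,\frac{\sqrt{H(G)}}{T}\ \lesssim\ \operatorname{Err}(G,T)\ \le\ \frac{8\sqrt{H(G)}}{T},$$

where $H(G)$ is the infimum, over edge weights, of the largest commute time of the weighted random walk. In this range of $T$ the error has exact order $n/T$ on a cycle, $\sqrt{n\log n}/T$ on a two-dimensional torus, and $\sqrt n/T$ on a three-dimensional torus. Thus the lower bound $\Delta/T$ is sharp on some graphs and is off by a power of $n$ on others.

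We count rounds of communication, not local work. The dimension is unrestricted, and our hard instances have very large dimension. The upper bounds are attained by deterministic methods that know the graph, and they require $f$ to be Lipschitz on all of $X$, whereas [14] assumes this only on the feasible set. The lower bounds hold for randomized methods with messages of any size. We do not remove the logarithmic gaps in general.

Section 2 describes the model and bounds the multipliers. Section 3 analyzes a method in which some terms are treated through the dual and the others through subgradients aggregated over groups. Section 4 turns a random multiplier and two random Lipschitz functions on the graph into a hard instance. Sections 5 and 6 match these two results and prove (1.1) and (1.2).

## 2. Preliminaries

We write $a\asymp b$ if $a\lesssim b$ and $b\lesssim a$, and $\delta_B$ for the indicator function of $B$. The radius of the ball and the Lipschitz constant are normalized to 1. For other values, all errors are multiplied by their product.

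**A. Networks and methods.** A *network* is a connected undirected graph $G$ on $I$ whose path metric $d$ has finite diameter $\Delta\ge1$. We set $n:=|I|$, with $n=\infty$ if $I$ is infinite, and $I(i,\rho):=\{j:d(i,j)\le\rho\}$. The data always satisfy the following assumption.

*Hypothesis* (L). Each $f_i:X\to\mathbb R$ is convex, the family $(f_i(x))_i$ is summable for every $x\in X$, and $f=\sum_if_i$ is 1-Lipschitz on $X$.

Node $i$ accesses $f_i$ through an oracle. A call consists of a proper convex lower semicontinuous function $\chi$ with $\chi(x)/|x|\to\infty$ as $|x|\to\infty$. The answer is the least-norm minimizer $p$ of $f_i+\chi$, together with $f_i(p)$ and $\partial f_i(p)$. This covers subgradients at a prescribed point, proximal steps in any Euclidean metric, and the conjugate of the restriction of $f_i$ to a ball.

Fix an integer $K\ge1$. A *method with $T$ rounds* runs in phases $0,\dots,T$. In each phase every node makes at most $K$ successive calls. Between two phases every node passes all it knows to its neighbors. At the end a node chosen in advance outputs a point $\hat x\in B$.

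The decisions of a node may depend on $G$, $T$, $N$, its history, and a random seed shared by all nodes. As usual, the decision rules are defined for all histories, and the points they produce from random data are assumed measurable. We put

$$\operatorname{Err}(G,T):=\sup_N\ \inf_{\text{methods}}\ \sup_{(f_i)\text{ satisfying (L)}}\mathbb E\big[f(\hat x)-\min_Bf\big].$$

All our bounds hold for every $K$, with constants independent of $K$. The error is nonincreasing in $T$, and the output $0$ shows that it is at most 1.

**B. Summable multipliers.** The natural norm on $\widehat W$ is

$$\|y\|_*:=\sup_{x\in B}\sum_i|\langle y_i,x\rangle|.$$

For a finite family it equals the maximum of $|\sum_i\sigma_iy_i|$ over signs $\sigma_i=\pm1$. Averaging the square over the signs gives $\sum_i|y_i|^2\le\|y\|_*^2$. For $J\subseteq I$ put $f_J:=\sum_{i\in J}f_i$.

**LEMMA 2.1.** *Assume* (L).

(i) *If $y_i\in\partial f_i(x)$ for $i\in J$, then $(y_i)_{i\in J}$ is summable and its sum belongs to $\partial f_J(x)$.*

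(ii) *Let $J_1,\dots,J_m$ be a partition of $I$, and let $v_k,v_k'$ be subgradients of $f_{J_k}$ at arbitrary points. Then $\|(v_k-v_k')_k\|_*\le2$.*

*Proof.* For $u\in X$ we have $f_i(x)-f_i(x-u)\le\langle y_i,u\rangle\le f_i(x+u)-f_i(x)$. Summation gives (i).

For (ii), choose one of $v_k,v_k'$ for each $k$. The sum of the chosen vectors is the slope of an affine minorant of $f$, so its norm is at most 1. Every signed sum $\sum_k\sigma_k(v_k-v_k')$ is the difference of two such sums. □

**C. Flows and resistances.** Consider a finite connected graph with conductances $c_e>0$ on its edges, and put $|c|:=\sum_ec_e$. Orient the edges and set $(Dx)_e:=x_{e^+}-x_{e^-}$ for a family of vectors $(x_i)$. Let $D^*$ be the adjoint of $D$, and let $R_c(i,j)$ be the effective resistance. We use the following standard facts; see [8] for (C1) and (C2), and [13] for (C3).

- (C1) $R_c(i,j)$ is the minimum of $\sum_eq_e^2/c_e$ over unit flows $q$ from $i$ to $j$. It is a metric in $(i,j)$ and a convex function of $c$.
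- (C2) The commute time between $i$ and $j$ of the random walk with weights $c$ is $2|c|R_c(i,j)$.
- (C3) (Grothendieck's inequality, semidefinite case.) If $A$ and $\Gamma$ are positive semidefinite matrices and $\Gamma_{ii}\le1$ for all $i$, then $\sum A_{ij}\Gamma_{ij}\le\frac\pi2\max_{\sigma_i=\pm1}\sum A_{ij}\sigma_i\sigma_j$.

**LEMMA 2.2.** *Fix a node $o$ and vectors $y=(y_i)_{i\ne o}$. Suppose that $R_c(i,o)\le R$ whenever $y_i\ne0$. Then there is a vector flow $q$ with $(D^*q)_i=y_i$ for $i\ne o$ and*

$$\sum_e|q_e|^2/c_e\le\tfrac\pi2R\,\|y\|_*^2 .$$

*Proof.* Delete the row and the column of $o$ from the Laplacian $D^*cD$, and let $\Gamma$ be the inverse of the remaining matrix. It is positive definite and $\Gamma_{ii}=R_c(i,o)$. Put $u_o:=0$, $u_i:=\sum_j\Gamma_{ij}y_j$, and $q:=cDu$. Then $(D^*q)_i=y_i$ for $i\neq o$, and $\sum_e|q_e|^2/c_e=\sum_{i,j}\Gamma_{ij}\langle y_i,y_j\rangle$. Apply (C3) on the support of $y$ with $A_{ij}=\langle y_i,y_j\rangle$. □

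## 3. A primal-dual method with aggregation

Partition $I$ into finitely many classes and choose a *leader* in each class. Let $Z$ be the set of leaders and fix $o\in Z$. Choose conductances $c$ on a finite connected subgraph $G'$ of $G$ that contains $Z$. Put

$$R:=\max_{i\in Z}R_c(i,o),\qquad \beta:=\sum_{\text{classes }J}\operatorname{diam}J,$$

where diameters are measured in $G$.

The method below is the iteration of Chambolle and Pock [5] on $G'$. A class with one element takes proximal steps. A larger class supplies its leader with delayed subgradients of its partial sum. The delay is absorbed by a proximal term centered at the delayed point, a device used for other purposes by Zhang and Jaillet [17].

**THEOREM 3.1.** *For $T\ge2\Delta$,*

$$\operatorname{Err}(G,T)\le\frac{11\sqrt{|c|R}}{T}+4\sqrt{\frac\beta T}.$$

*Proof. The method.* In phase 0 each node computes some $g_i\in\partial f_i(0)$. After $\Delta$ rounds every node knows the sums $g_J:=\sum_{i\in J}g_i$.

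For a node $i$ of $G'$, set $h_i:=f_J-\langle g_J,\cdot\rangle$ if $i$ leads the class $J$, and $h_i:=0$ if $i$ is not a leader. Set $b:=\langle g_I,\cdot\rangle+\delta_B$ and $h(x):=b(x_o)+\sum_ih_i(x_i)$. On the constant family with value $u\in B$, the function $h$ takes the value $f(u)$.

Fix $\lambda,w>0$, and let $c(i)$ be the total conductance at $i$. Start from $q^0=0$ and $x^t=0$ for $t\le0$. For $t=1,\dots,T':=T-\Delta$, compute

$$x_i^t:=\operatorname*{argmin}_{x\in X}\ \big\{h_i^t(x)+\langle(D^*q^{t-1})_i,x\rangle+\lambda c(i)|x-x_i^{t-1}|^2\big\},$$

$$q^t_e:=q_e^{t-1}+\lambda c_e\big(D(2x^t-x^{t-1})\big)_e,$$

where $b$ is added to the objective when $i=o$. Here $h_i^t:=h_i$, unless $i$ leads a class $J$ with more than one element. In that case put $\tau_i:=2\operatorname{diam}J$ and

$$h_i^t(x):=\langle v_i^t,x\rangle+\frac w2|x-x_i^{t-\tau_i}|^2,\qquad v_i^t\in\partial h_i(x_i^{t-\tau_i}).$$

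For $t\le\tau_i$ we take $v_i^t=0$. For $t>\tau_i$, the point $x_i^{t-\tau_i}$ has had time to reach the members of $J$, and their subgradients have had time to return. Lemma 2.1(i) then provides $v_i^t$. Each iteration therefore takes one round and at most one call per node. The output is $\bar x_o\in B$, where $\bar x$ is the average of $x^1,\dots,x^{T'}$.

*The local steps.* Let $u$ minimize $f$ on $B$, and put

$$s_i^t:=2\lambda c(i)(x_i^{t-1}-x_i^t)-(D^*q^{t-1})_i .$$

By optimality, $s_i^t\in\partial h_i^t(x_i^t)$ for $i\neq o$, and $s_o^t\in\partial h_o^t(x_o^t)+\partial b(x_o^t)$.

Consider the leader $i$ of a class with more than one element. Write $p=x_i^{t-\tau_i}$ and $v=v_i^t$, and take $v'\in\partial h_i(x_i^t)$. Convexity gives

$$h_i(x_i^t)-h_i(u)\le\langle v,x_i^t-u\rangle+|v'-v|\,|x_i^t-p|.$$

Since $2\langle x_i^t-p,x_i^t-u\rangle=|x_i^t-p|^2+|x_i^t-u|^2-|p-u|^2$, it follows that

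$$h_i(x_i^t)-h_i(u)\le\langle\nabla h_i^t(x_i^t),x_i^t-u\rangle+\frac{|v'-v|^2}{2w}+\frac w2\big(|p-u|^2-|x_i^t-u|^2\big).$$

Summed over $t$, the last term is at most $w\tau_i/2$. Summed over the classes, $|v'-v|^2$ is at most 4 by Lemma 2.1(ii). Using the subgradient inequality for $b$ and for the other nodes, we get

$$(3.1)\qquad\sum_t\big(h(x^t)-f(u)\big)\le\sum_t\langle s^t,x^t-u\rangle+w\beta+\frac{2T'}w .$$

*The coupling.* Define the symmetric bilinear form

$$[(x,q),(x',q')]:=2\lambda\sum_ic(i)\langle x_i,x_i'\rangle-\langle q,Dx'\rangle-\langle q',Dx\rangle+\sum_e\frac{\langle q_e,q_e'\rangle}{\lambda c_e}.$$

It is positive semidefinite because $\sum_ec_e|(Dx)_e|^2\le2\sum_ic(i)|x_i|^2$. Let $q$ be any flow, and put $\zeta:=(u,q)$ and $\zeta^t:=(x^t,q^t)$. The update of $q^t$ and the equality $Du=0$ yield

$$\langle s^t,x^t-u\rangle+\langle q,Dx^t\rangle=[\zeta^{t-1}-\zeta^t,\zeta^t-\zeta]\le\tfrac12[\zeta^{t-1}-\zeta,\zeta^{t-1}-\zeta]-\tfrac12[\zeta^t-\zeta,\zeta^t-\zeta].$$

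Sum over $t$, and use (3.1) and the convexity of $h$. For every $q$ we obtain

$$(3.2)\qquad h(\bar x)+\langle q,D\bar x\rangle-f(u)\le\frac1{T'}\Big(2\lambda|c|+\frac1{2\lambda}\sum_e\frac{|q_e|^2}{c_e}+w\beta\Big)+\frac2w .$$

*The choice of $q$.* For $i\ne o$ take $y_i\in\partial h_i(\bar x_o)$. This family vanishes outside $Z$, and $\|y\|_*\le2$ by Lemma 2.1(ii). Lemma 2.2, applied to $-y$, gives a flow with

$$\sum_e|q_e|^2/c_e\le2\pi R,\qquad\langle q,D\bar x\rangle=\sum_{i\ne o}\langle y_i,\bar x_o-\bar x_i\rangle .$$

By the subgradient inequality, $h(\bar x)+\langle q,D\bar x\rangle\ge f(\bar x_o)$. Taking the infimum over $\lambda$ and $w$ in (3.2), we find

$$\operatorname{Err}(G,T)\le\frac{2\sqrt{2\pi|c|R}}{T'}+2\sqrt{\frac{2\beta}{T'}}.$$

The theorem follows because $T'\ge T/2$. □

## 4. Hard families

Throughout this section $1\le r\le\Delta\le T$ are integers and $S\subseteq I$ is finite.

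*Hypothesis* (R). On a finite probability space $(\Omega,\mathbb P)$ we are given real random variables $\eta_i$, $i\in S$, and random 1-Lipschitz functions $\varphi:I\to\{0,\dots,r\}$ and $\psi:I\to\{0,\dots,\Delta\}$. The function $\psi$ is independent of $(\eta,\varphi)$, and

$$(4.1)\qquad\mathbb E\eta_i=0,\qquad\sum_i\eta_i=0,\qquad\mathbb E\Big(\sum_i\sigma_i\eta_i\Big)^2\le1\ \text{ for all signs }\sigma_i.$$

The last condition says that $\|\eta\|_*\le1$ in $L^2(\Omega)$. By convexity it extends to all $\sigma_i\in[-1,1]$. Put $\alpha_i:=(\mathbb E\eta_i^2)^{1/2}$, so that $\sum_i\alpha_i^2\le1$, and define

$$\Lambda:=\mathbb E\sum_i\eta_i\varphi(i),\qquad\pi_{ij}:=\max_{m\in\mathbb Z}\mathbb P\big(\psi(i)-\psi(j)=m\big),\qquad Q:=\sum_{i,j\in S}\alpha_i\alpha_j\min\{r,r^2\pi_{ij}\}.$$

By the Cauchy–Schwarz inequality, $Q\le r|S|$.

In the instance below, every node discovers a list of orthonormal vectors at bounded speed, and node $i$ has a head start $\theta_i:=\varphi(i)+\psi(i)$. The correlation between $\varphi$ and $\eta$ creates the optimality gap. The shift $\psi$ makes distant nodes work on different vectors, which keeps the Lipschitz constant of the sum small.

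Let $u_{s,\omega}$, for $1\le s\le6T$ and $\omega\in\Omega$, be orthonormal vectors in $X$. For $i\in S$ and $0\le l\le4T$ put

$$Y_{i,l}:=\sum_\omega\sqrt{\mathbb P(\omega)}\,\eta_i(\omega)\sum_{s=1}^{l+\theta_i(\omega)}u_{s,\omega},\qquad z:=\frac1{\sqrt{6T}}\sum_{s,\omega}\sqrt{\mathbb P(\omega)}\,u_{s,\omega}.$$

These vectors are well defined because $0\le\theta_i\le2T$, and $|z|=1$.

**LEMMA 4.1.** *Under* (R) *the following statements hold.*

(i) *The vector $\sum_iY_{i,4T}$ is a combination of the $u_{s,\omega}$ with $s>4T$.*

(ii) *For every choice of $l_i\in\{0,\dots,4T\}$, $i\in S$,*

$$\Big\langle\sum_iY_{i,l_i},z\Big\rangle=\frac\Lambda{\sqrt{6T}},\qquad\Big|\sum_iY_{i,l_i}\Big|\le\sqrt{6T}+\sqrt Q .$$

*Proof.* Statement (i) follows from $\sum_i\eta_i=0$. Since $\eta_i$ has mean zero and is independent of $\psi$,

$$\sqrt{6T}\,\langle Y_{i,l},z\rangle=\mathbb E\,\eta_i\big(l+\varphi(i)+\psi(i)\big)=\mathbb E\,\eta_i\varphi(i).$$

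This gives the equality in (ii).

For the inequality, write $Y_{i,l_i}=Y_i'+Y_i''$, where $Y_i'$ collects the terms with $s\le l_i+\psi(i)$. Conditioning on $\psi$ and using (4.1), we get

$$\Big|\sum_iY_i'\Big|^2=\sum_{s=1}^{6T}\mathbb E\Big(\sum_i\eta_i\mathbf 1_{\{s\le l_i+\psi(i)\}}\Big)^2\le6T.$$

The indices $s$ that occur in $Y_i''$ are among the $r$ integers following $l_i+\psi(i)$. Hence

$$|\langle Y_i'',Y_j''\rangle|\le\mathbb E\Big[|\eta_i\eta_j|\,\big(r-|l_i+\psi(i)-l_j-\psi(j)|\big)_+\Big]\le\alpha_i\alpha_j\min\{r,r^2\pi_{ij}\},$$

where we used independence and the identity $\sum_{m\in\mathbb Z}(r-|m|)_+=r^2$. Thus $|\sum_iY_i''|^2\le Q$. □

We now hide the vectors by a random rotation. This technique goes back to Nemirovski [12], and Woodworth and Srebro [16] applied it to proximal oracles.

**THEOREM 4.2.** *Under* (R),

$$\operatorname{Err}(G,T)\ge\frac{\Lambda}{6T+\sqrt{6TQ}} .$$

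*Proof.* We may assume $\Lambda>0$. Fix a small $\gamma>0$. For $i\in S$ and $0\le k\le4T$ define the convex functions

$$f_{i,k}(x):=\max_{0\le l\le k}\big\{\langle Y_{i,l},x\rangle+(4T-l)\gamma(1+|x|)\big\},\qquad f_i:=f_{i,4T}.$$

For $i\notin S$ let all these functions be zero. By Lemma 4.1(ii), the sum $f=\sum_if_i$ is Lipschitz with constant $L:=\sqrt{6T}+\sqrt Q+4T|S|\gamma$, and

$$(4.2)\qquad f(-z)\le-\frac\Lambda{\sqrt{6T}}+8T|S|\gamma,\qquad f(x)\ge\Big\langle\sum_iY_{i,4T},x\Big\rangle\ \text{ for all }x.$$

The family $(f_i/L)_i$ satisfies (L). Draw the system $(u_{s,\omega})$ uniformly at random among orthonormal systems in $\mathbb R^N$, and fix a method. We compare its true run on $(f_i/L)_i$ with a *simulated run* that has the same seed. In the simulated run, the calls of node $i$ in phase $t$ are answered for the function $f_{i,2t}/L$.

Let $V_{i,t}:=\{(s,\omega):s\le2t+\theta_i(\omega)\}$. The function $f_{i,2t}$ depends only on the vectors indexed by $V_{i,t}$. Since $\theta$ is 2-Lipschitz, $V_{j,t-1}\subseteq V_{i,t}$ whenever $d(i,j)\le1$. By induction on $t$, everything that node $i$ knows in phase $t$ of the simulated run is a function of the seed and of the vectors indexed by $V_{i,t}$.

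Let $p$ be a point returned to a node $i\in S$ in phase $t$ of the simulated run. Call $p$ *good* if

$$|\langle Y_{i,l}-Y_{i,l-1},p\rangle|\le\gamma|p|\qquad\text{for }2t<l\le4T.$$

Condition on the seed and on the vectors indexed by $V_{i,t}$. Then $p$ is fixed. Each difference $Y_{i,l}-Y_{i,l-1}$ with $l>2t$ is uniformly distributed on a sphere of radius $\alpha_i\le1$ in a subspace of dimension at least $N-6T|\Omega|$. By Chebyshev's inequality, $p$ fails to be good with probability at most $4T\gamma^{-2}/(N-6T|\Omega|)$. There are at most $(T+1)K|S|$ such points. So all of them are good with probability tending to 1 as $N\to\infty$, uniformly over the methods.

At a good point $p$, the $l$th expression in the maximum is strictly smaller than the $(l-1)$st for every $l>2t$. Hence $f_i=f_{i,2t}$ near $p$, while $f_i\ge f_{i,2t}$ everywhere. It follows that $p$ minimizes $f_i/L+\chi$, and that every minimizer of this function also minimizes $f_{i,2t}/L+\chi$. The true oracle therefore returns the same point, value, and subdifferential. By induction over the calls, the two runs coincide when all the points are good.

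The output $\hat x$ of the simulated run depends only on the seed and on the vectors with $s\le4T$. By Lemma 4.1(i) and the same conditioning, $\langle\sum_iY_{i,4T},\hat x\rangle\ge-\gamma$ with probability tending to 1. In view of (4.2), the error of the true run is then at least

$$\frac1L\Big(\frac\Lambda{\sqrt{6T}}-\gamma-8T|S|\gamma\Big)$$

with probability tending to 1, and it is always nonnegative. For each method, some fixed orthonormal system gives at least the average expected error. Let $N\to\infty$ and then $\gamma\to0$. □

The simplest admissible data are random signs. Suppose that $|S|=m\ge2$ and that distinct points of $S$ are at distance at least $r$. Take independent uniform signs $\varepsilon_i$, $i\in S$, with average $\bar\varepsilon$, and let $S_+:=\{i:\varepsilon_i=1\}$. Put

$$(4.3)\qquad\eta_i:=\frac{\varepsilon_i-\bar\varepsilon}{\sqrt m},\qquad\varphi(j):=\big(r-d(j,S_+)\big)_+,$$

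with $\varphi=0$ if $S_+$ is empty. The covariance matrix of $\eta$ is at most $1/m$ times the identity, so (4.1) holds and $\alpha_i\le m^{-1/2}$. Since $\varphi(i)=r(1+\varepsilon_i)/2$ on $S$,

$$(4.4)\qquad\Lambda=\frac{r(m-1)}{2\sqrt m}\ge\frac{r\sqrt m}4 .$$

We record two consequences, both with $\psi=0$.

- Take two nodes at distance $r=\Delta=T$. Then $\operatorname{Err}(G,\Delta)\gtrsim1$, so the error has order 1 for all $T\le\Delta$.
- Take $r=1$ and $m=\min\{n,2T\}$. Then $\operatorname{Err}(G,T)\gtrsim\min\{\sqrt n/T,\,T^{-1/2}\}$. In particular, for an infinite sum no method has a better dimension-free order in $T$ than the subgradient method.

## 5. The error on an arbitrary network

Let $T\ge\Delta$ and $r\in\{1,\dots,\Delta\}$. An *$r$-cover* is a finite family of balls $I(i,\rho)$, with integer radii $\rho\ge r-1$, whose union is $I$. A ball of radius $r-1$ is *small* and has price $r^2$. A ball of radius $\rho\ge r$ is *large* and has price $T\rho$. Let $\Theta_r$ be the least total price of an $r$-cover, and put

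$$\Theta(G,T):=\max_{1\le r\le\Delta}\Theta_r .$$

Every ball costs at least $r^2$, and one ball of radius $\Delta$ covers $I$. Hence $\Delta^2\le\Theta(G,T)\le T\Delta$.

The next two lemmas are discrete counterparts of Frostman's lemma and of the random projections in the energy proof of Marstrand's theorem; see [11].

**LEMMA 5.1.** *For each $r$ there is a set $S\subseteq I$, with mutual distances at least $r$ and $2\le|S|\le2T^2$, such that*

$$\Theta_r\le3r^2|S|\qquad\text{and}\qquad\sum_{j\in S\setminus\{i\}}\frac1{d(i,j)}\lesssim\frac{T\log(2\Delta)}{r^2}\quad\text{for all }i\in S.$$

*Proof.* Call $S$ *sparse* if its mutual distances are at least $r$ and

$$(5.1)\qquad|S\cap I(i,\rho)|\le\lceil2T\rho/r^2\rceil\qquad\text{for all }i\in I\text{ and all integers }\rho\in[r,\Delta].$$

Since $2T\rho/r^2\ge2$, two nodes at distance $\Delta$ form a sparse set. The case $\rho=\Delta$ shows that a sparse set has at most $2T^2$ elements. Let $S$ be a sparse set of maximal cardinality, and call a ball *full* if equality holds for it in (5.1). By maximality, each node is at distance less than $r$ from $S$ or lies in a full ball.

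Select full balls one at a time, each of largest radius among those disjoint from the balls already selected. The process stops because every full ball meets $S$. The selected radii $\rho_k$ satisfy $\sum_k2T\rho_k/r^2\le|S|$. Each full ball meets a selected ball of at least the same radius, so it is contained in the concentric ball of radius $3\rho_k$. These enlarged balls and the small balls centered in $S$ form an $r$-cover of price at most $\frac32r^2|S|+r^2|S|$.

Finally, (5.1) shows that at most $6\cdot2^kT/r$ points $j\in S$ satisfy $2^kr\le d(i,j)<2^{k+1}r$. They contribute at most $6T/r^2$ to the sum. At most $1+\log_2\Delta$ values of $k$ occur. □

**LEMMA 5.2.** *Let $S\subseteq I$ have $m$ elements, $2\le m<\infty$. There is a random 1-Lipschitz function $\psi:I\to\{0,\dots,\Delta\}$, with finitely many realizations, such that $\pi_{ij}\lesssim\log^{3/2}(2m)/d(i,j)$ for distinct $i,j\in S$.*

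*Proof.* By Bourgain's embedding theorem [3], there are Euclidean vectors $a_i$, $i\in S$, with

$$d(i,j)/\log(2m)\lesssim|a_i-a_j|\le d(i,j).$$

Let $\xi$ be a standard Gaussian vector and put $\psi_0(i):=\langle\xi,a_i\rangle/(3\sqrt{\log(2m)})$. The Gaussian tail bound and a union bound over pairs show that $\psi_0$ is 1-Lipschitz on $S$ with probability at least $1/2$. Condition on this event. The density of $\psi_0(i)-\psi_0(j)$ at most doubles, so it is $\lesssim\log^{3/2}(2m)/d(i,j)$.

Since $d$ is integer-valued, the function $\psi:=\lfloor\psi_0\rfloor-\min_S\lfloor\psi_0\rfloor$ is 1-Lipschitz on $S$. Its differences are within 1 of those of $\psi_0$, which gives the bound on $\pi_{ij}$. Extend it to $I$ by $\psi(j):=\min_{i\in S}(\psi(i)+d(i,j))$. The extension is 1-Lipschitz, has values in $\{0,\dots,\Delta\}$, and is determined by its restriction to $S$. □

**THEOREM 5.3.** *Let $G$ be a network of any cardinality, let $T\ge\Delta$, and put $\ell:=\log(2\min\{n,T\})$. Then*

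$$\ell^{-5/4}\,\frac{\sqrt{\Theta(G,T)}}T\ \lesssim\ \operatorname{Err}(G,T)\ \lesssim\ \log(2\Delta)\,\frac{\sqrt{\Theta(G,T)}}T .$$

*Proof.* Write $\Theta:=\Theta(G,T)$.

*Lower bound.* Choose $r$ with $\Theta_r=\Theta$, and take $S$ from Lemma 5.1. Define $(\eta,\varphi)$ by (4.3), and take $\psi$ from Lemma 5.2, independently of $(\eta,\varphi)$. Then (R) holds, and (4.4) gives $\Lambda\gtrsim\sqrt\Theta$. Both $\log(2|S|)$ and $\log(2\Delta)$ are $\lesssim\ell$. Hence

$$Q\lesssim r+\frac{r^2\ell^{3/2}}{|S|}\sum_{i\in S}\ \sum_{j\in S\setminus\{i\}}\frac1{d(i,j)}\lesssim\ell^{5/2}\,T .$$

Theorem 4.2 gives the first inequality.

*Upper bound.* If $T<2\Delta$, the error is at most $1\le2\sqrt\Theta/T$. Assume $T\ge2\Delta$, and let $\kappa:=1+\lfloor\log_2\Delta\rfloor$. For $k=0,\dots,\kappa-1$ fix a $2^k$-cover of price at most $\Theta$. It has at most $\Theta/4^k$ balls, and the radii of its large balls add up to at most $\Theta/T$.

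The *rank* of a node is the largest $k$ such that the node lies in a large ball of the $k$th cover. If there is no such $k$, its rank is $-1$. We form classes as follows.

- A node of rank $-1$ forms a class by itself. There are finitely many such nodes, because the small balls of the cover with $k=0$ are singletons.
- A node of rank $k\ge0$ is assigned to one large ball of the $k$th cover that contains it. The nodes assigned to the same ball of the same cover form a class.

This is a finite partition of $I$ with $\beta\le2\kappa\Theta/T$. Choose the leaders and $o$ arbitrarily.

We construct the conductances by chaining. Let $Z_k$ consist of all leaders of rank at least $k$, together with one leader from each small ball of the $k$th cover that contains a leader. Then $Z_0=Z$ and

$$|Z_k|\le\frac\Theta{4^k}+\sum_{k'\ge k}\frac\Theta{4^{k'}}\le\frac{3\Theta}{4^k}.$$

A leader of rank less than $k$ lies in a small ball of the $k$th cover. Thus every leader is within distance $2^{k+1}$ of $Z_k$. This remains true for $k=\kappa$ if we put $Z_\kappa:=\{o\}$.

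For $k<\kappa$, join each point of $Z_k$ to a nearest point of $Z_{k+1}$ by a shortest path, and add $2^k$ to the conductance of each edge of that path. The union of these paths is a finite connected graph containing $Z$, and

$$|c|\le\sum_{k<\kappa}\frac{3\Theta}{4^k}\,2^{k+2}\,2^k=12\kappa\Theta .$$

By (C1), the resistance between the ends of each path is at most 4, so $R\le4\kappa$. Theorem 3.1 now gives $\operatorname{Err}(G,T)\lesssim\kappa\sqrt\Theta/T$. □

*Example* 5.4. Let $G$ be the torus $(\mathbb Z/m\mathbb Z)^k$ with $m\geq3$, and let constants depend on $k$. A cover by small balls alone has price $\lesssim(m/r)^kr^2$. For $k\le2$ this gives $\Theta\asymp m^2$.

For $k\ge3$ it gives $\Theta\lesssim\min\{n,Tm\}$. Conversely, each ball of a 1-cover costs $\gtrsim\min\{1,T/m^{k-1}\}$ per node that it contains. Hence $\Theta\asymp\min\{n,Tm\}$, and up to logarithms the error is $\min\{\sqrt n/T,\sqrt{\Delta/T}\}$.

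*Example* 5.5. Take a path with $m\ge2$ nodes and attach $n_j$ leaves to its $j$th node, where $n_j$ may be infinite. Then

$$\Theta(G,T)\asymp m^2+\sum_{j=1}^m\min\{n_j,T\}.$$

Indeed, for $r\ge2$, small balls centered on the path give $\Theta_r\lesssim m^2$. For $r=1$, cover each star by singletons or by one ball of radius 1. For the reverse inequality, mark $\min\{n_j,T\}$ leaves in the $j$th star. A ball of radius $\rho\ge1$ contains at most $3T\rho$ marked leaves, so $\Theta_1$ is at least one third of their number.

If one star is infinite and the others have no leaves, the error is $m/T+T^{-1/2}$ up to logarithms. If all stars are infinite, it is $\sqrt{m/T}$ up to logarithms. The two networks can have the same cardinality, and their diameters differ by at most 2.

## 6. Many rounds and commute times

In this section $G$ is finite. In view of (C2), the least maximal commute time is

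$$H(G):=\inf_{c>0}\ 2|c|\max_{i,j}R_c(i,j).$$

The norm dual to $\|\cdot\|_*$ is the natural norm on the perturbation space $W$ of [10]. We first show that $\sqrt{H(G)}$ is, up to a constant factor, the largest norm in $W$, modulo constant families, of a perturbation whose neighboring components differ by at most 1. Precisely, let

$$\Phi(G):=\sup\Big\{\sum_i\langle y_i,x_i\rangle:\ \sum_iy_i=0,\ \|y\|_*\le1,\ |(Dx)_e|\le1\text{ for all }e\Big\},$$

where the vectors lie in a Euclidean space of any dimension.

**LEMMA 6.1.** $\frac14\sqrt{H(G)}\le\Phi(G)\le\sqrt{H(G)}$.

*Proof.* Fix a node $o$. For a family $y$ with zero sum, finite-dimensional duality gives

$$(6.1)\qquad\max\Big\{\sum_i\langle y_i,x_i\rangle:|(Dx)_e|\le1\text{ for all }e\Big\}=\min\Big\{\sum_e|q_e|:D^*q=y\Big\}.$$

Since $(\sum_e|q_e|)^2\le|c|\sum_e|q_e|^2/c_e$, Lemma 2.2 yields $\Phi(G)^2\le\frac\pi4H(G)$.

For the other inequality, note that $\max_iR_c(i,o)\ge H(G)/4$ whenever $|c|=1$, because $R_c$ is a metric. The function $\sum_ip_iR_c(i,o)$ is convex in $c$ and linear in $p$. The minimax theorem therefore gives a probability vector $(p_i)_{i\ne o}$ with

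$$\sum_ip_iR_c(i,o)\ge H(G)/4\qquad\text{for all }c>0\text{ with }|c|=1.$$

Let $(a_i)_{i\ne o}$ be an orthonormal basis. Put $y_i:=\frac12\sqrt{p_i}\,a_i$ for $i\ne o$ and $y_o:=-\sum_{i\ne o}y_i$. Then $\|y\|_*\le1$. If $D^*q=y$, the $a_i$-coordinate of $q$ is a flow of strength $\frac12\sqrt{p_i}$ between $i$ and $o$. By (C1), $\sum_e|q_e|^2/c_e\ge H(G)/16$ whenever $|c|=1$.

Take $c_e$ proportional to $|q_e|+t$ and let $t\downarrow0$. This gives $(\sum_e|q_e|)^2\ge H(G)/16$, and (6.1) completes the proof. □

**THEOREM 6.2.** *Let $G$ be a network with $n<\infty$ nodes, and let $T\ge n\Delta$. Then*

$$\frac1{\sqrt{\log n}}\,\frac{\sqrt{H(G)}}T\ \lesssim\ \operatorname{Err}(G,T)\ \le\ \frac{8\sqrt{H(G)}}T .$$

*If $G$ is a tree, the factor $1/\sqrt{\log n}$ can be omitted.*

*Proof.* The upper bound is Theorem 3.1 with $G'=G$ and with all classes singletons.

For a real family $\eta$ with zero sum, let $\|\eta\|_{\rm tr}$ be the maximum of $\sum_i\eta_i\varphi(i)$ over 1-Lipschitz functions $\varphi$. This is the optimal transport cost of $\eta$. A 1-Lipschitz function $\varphi$ is the average over $t\in[0,1)$ of the 1-Lipschitz functions $\lfloor\varphi+t\rfloor$. After subtracting a constant, we see that the maximum is attained at a function with values in $\{0,\dots,\Delta\}$.

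Let $\eta$ be any random family on $S=I$, with finitely many realizations, that satisfies (4.1). Apply Theorem 4.2 with such a maximizer $\varphi$, with $r=\Delta$, and with $\psi=0$. Since $Q\le n\Delta\le T$, we obtain

$$(6.2)\qquad\operatorname{Err}(G,T)\ge\frac{\mathbb E\|\eta\|_{\rm tr}}{9T}.$$

By Lemma 6.1 there are $y$ and $x$, feasible for $\Phi(G)$, with $\sum_i\langle y_i,x_i\rangle\ge\frac15\sqrt{H(G)}$. Let $\varepsilon$ be a vector of independent uniform signs, and put $\eta_i:=\langle\varepsilon,y_i\rangle$. Then (4.1) holds. Let $M$ be the Lipschitz constant of $i\mapsto\langle\varepsilon,x_i\rangle$. Hoeffding's inequality and a union bound over the edges give $\mathbb EM^2\lesssim\log n$. Hence

$$\tfrac15\sqrt{H(G)}\le\mathbb E\sum_i\eta_i\langle\varepsilon,x_i\rangle\le\big(\mathbb E\|\eta\|_{\rm tr}^2\big)^{1/2}\big(\mathbb EM^2\big)^{1/2}\lesssim\sqrt{\log n}\ \mathbb E\|\eta\|_{\rm tr}.$$

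The last step uses the Khintchine–Kahane inequality [7]: the $L^2$ and $L^1$ norms of a random signed sum in a normed space are comparable with an absolute constant. Now apply (6.2).

If $G$ is a tree, the equation $D^*q=y$ has a unique solution, and (6.1) gives $\|\eta\|_{\rm tr}=\sum_e|\langle\varepsilon,q_e\rangle|$. By Khintchine's inequality and (6.1), $\mathbb E\|\eta\|_{\rm tr}\gtrsim\sum_e|q_e|\ge\frac15\sqrt{H(G)}$. □

*Example* 6.3. The logarithm can also be omitted on the torus $(\mathbb Z/m\mathbb Z)^k$, with constants depending on $k$.

Let $(e_v)$ be the nonconstant real Fourier basis, orthonormal for the uniform probability on $I$, and let $L_v$ be the Lipschitz constant of $e_v$. Choose $v$ with probability $P_v$ proportional to $L_v^{-2}$, and put $\eta:=\pm e_v/(n\sqrt{P_v})$ with a uniform sign. Bessel's inequality gives (4.1). Testing with $\pm e_v/L_v$ gives

$$\mathbb E\|\eta\|_{\rm tr}\ge\Big(\sum_vL_v^{-2}\Big)^{1/2}.$$

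A basis function of frequency $v\in\mathbb Z^k$, $0<|v|_\infty\le m/2$, has $L_v\lesssim|v|/m$. So the sum is at least of order $n^2$, $n\log n$, or $n$, according as $k=1$, $k=2$, or $k\ge3$. These are also the orders of the largest commute time of the simple random walk [8, Chapter 10]. By (6.2) and Theorem 6.2, for $T\ge n\Delta$,

$$T\cdot\operatorname{Err}(G,T)\asymp\begin{cases}n&\text{if }k=1,\\ \sqrt{n\log n}&\text{if }k=2,\\ \sqrt n&\text{if }k\ge3.\end{cases}$$

The factor $\sqrt{\log n}$ for $k=2$ is the one found in planar optimal matching by Ajtai, Komlós, and Tusnády [1]. Since $\Theta\asymp n$ in this case, the logarithm in the upper bound of Theorem 5.3 cannot be replaced by a constant. We do not know whether the logarithm in Theorem 6.2 is needed on any graph.
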